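\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage{algorithm,algpseudocode}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\best}{best}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\title{How Long Must a Shortlist Be to Beat $1-1/e$?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the submodular $k$-secretary problem with shortlists, $n$ items arrive in random order. An online algorithm puts some of them on a shortlist, and at the end picks $k$ shortlisted items to maximize a monotone submodular function. Agrawal, Shadravan and Stein obtained a competitive ratio close to $1-1/e$ with a shortlist of size $O(k)$, and showed that a shortlist of size $o(n)$ cannot give more than $7/8$. It is now known that for large $k$ the optimal ratio \emph{without} a shortlist is already $1-1/e$, even with unlimited computation. We ask whether a sublinear shortlist helps at all, and if so, how long it has to be.

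The answer is $n^{1-\Theta(1/k)}$. We give an algorithm, running in time $n^{O(k)}$, that uses a shortlist of size $24\,n^{1-1/(k+1)}$ and obtains $2/3$ of the optimum with probability at least $1-2^{-k}$. Conversely, when $k$ and $n/k$ are large, no algorithm reaches $1-1/e+\epsilon$ with a shortlist of size $2^{-C}n^{1-C/k}$, where $C=O(1/\epsilon^2)$. Thus sublinear shortlists beat $1-1/e$ by a constant exactly when $k=o(\log n)$. We also show that $2/3$ is the best constant that sublinear shortlists can guarantee with high probability, and we lower the bound on their expected ratio from $7/8$ to $3/4$.
\end{abstract}

\section{Introduction}

The \emph{secretary problem} measures the cost of deciding on each candidate of a randomly ordered sequence before seeing the next. With one position to fill, the optimal competitive ratio is $1/e$~\cite{Dynkin}. With $k$ positions and additive values, it tends to $1$ as $k$ grows~\cite{Kleinberg}. In the \emph{submodular $k$-secretary problem}~\cite{BHZ,GRST}, candidates may duplicate each other's contributions, and the chosen set is valued by a monotone submodular function.

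Agrawal, Shadravan and Stein~\cite{ASS} proposed a relaxation in which the online decision is only whether to put the candidate on a \emph{shortlist}. The $k$ positions are filled from the shortlist afterwards. They showed that $O_\epsilon(k)$ shortlisted items give a ratio of $1-1/e-\epsilon-O(1/k)$. With polynomially many queries, $1-1/e$ cannot be beaten even offline~\cite{NW}. They also considered unlimited computation, which isolates the cost of deciding online, and proved that a shortlist of size $o(n)$ gives at most $7/8+o(1)$.

Recently, Abdi, Banihashem, Hajiaghayi, Kintali and Mittal~\cite{Abdi} showed that for large $k$ the ratio $1-1/e$ can be approached with no shortlist. They also showed that, with no shortlist, unlimited computation does not give more.

\paragraph{Our question: when does a shortlist start to help?}
After these results, no sublinear shortlist is known to improve the limiting ratio. On the other hand, a shortlist of size $n$ gives the exact optimum. At what length does the ratio leave $1-1/e$?

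One might expect a length depending only on $k$, since for $k=1$ a shortlist of constant size already gives $1-\epsilon$~\cite{ASS}. One might instead expect $\Omega(n)$, since that much memory is needed to beat $1-1/e$ in random order streams~\cite{LRVZ}. We show that the true length lies in between, at $n^{1-\Theta(1/k)}$, and that on this scale the ratio rises from $1-1/e\approx0.632$ to at least $2/3$.

\subsection{Problem Definition}

An instance is a set $\U$ of $n$ items and a nonnegative monotone submodular function $f$ on its subsets. The algorithm knows $n$ and $k\le n$, and sees the items in uniformly random order. It may evaluate $f$ on any set of items that have arrived, including items that it rejected. On each arrival it either adds the item to the shortlist $A$ or rejects it for good. At the end it outputs $A^*\subseteq A$ with $|A^*|\le k$.

Let $S^*$ maximize $f$ among sets of at most $k$ items, and let $\OPT=f(S^*)$. An algorithm uses a \emph{shortlist of size $\eta$} if $|A|\le\eta$ in every run. It has \emph{competitive ratio} $\rho$ if $\Ex[f(A^*)]\ge\rho\,\OPT$ on every instance. As in the impossibility result of~\cite{ASS}, time and memory are not restricted.

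\subsection{Our Results}

Our first result is an algorithm that passes $1-1/e$.

\begin{theorem}\label{thm:alg}
For all $n\ge k\ge1$ and $\delta\in(0,1)$, there is an online algorithm with a shortlist of size $12\,(n^k/\delta)^{1/(k+1)}$ that achieves $f(A^*)\ge\frac23\OPT$ with probability at least $1-\delta$. Its running time is $n^{O(k)}$.
\end{theorem}

For $\delta=2^{-k}$ the size is at most $24\,n^{1-1/(k+1)}$. This is close to $n$, but our second result shows that any constant gain over $1-1/e$ requires a length of the same form.

\begin{theorem}\label{thm:hard}
Let $\epsilon\in(0,\frac12]$ and $C=108/\epsilon^2$. There is $k_0=k_0(\epsilon)$ such that, for all $k\ge k_0$ and $n\ge k_0k$, no online algorithm with a shortlist of size $2^{-C}n^{1-C/k}$ has competitive ratio $1-\frac1e+\epsilon$.
\end{theorem}

In particular, for large $k$ the ratio obtained in~\cite{ASS} with $O(k)$ items cannot be improved with $n^{0.99}$ items and unlimited computation. The two theorems together answer our question.

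\begin{corollary}\label{cor:main}
Fix $\rho\in(1-\frac1e,\frac23)$, and let $\eta_\rho(n,k)$ be the least shortlist size with which competitive ratio $\rho$ is achievable. There are constants $C,k_0$, depending only on $\rho$, such that for all $k\ge k_0$ and $n\ge k_0k$,
\[
2^{-C}\,n^{1-C/k}\ <\ \eta_\rho(n,k)\ \le\ 24\,n^{1-1/(k+1)} .
\]
In this range, $\eta_\rho(n,k)=o(n)$ if and only if $k=o(\log n)$.
\end{corollary}

Finally, we bound what longer sublinear shortlists can achieve.

\begin{theorem}\label{thm:sublinear}
Consider any online algorithm with a shortlist of size $\eta$.
\begin{enumerate}
\item[(a)] If $k$ is even and divides $n$, its competitive ratio is at most $\frac34+\frac{\eta}{2n}$.
\item[(b)] If $\epsilon\in(0,1)$, $k\ge1+1/\epsilon$, and $k-1$ divides $n-1$, then on some instance $f(A^*)\le(\frac23+\epsilon)\OPT$ with probability at least $\epsilon-k\eta/n$.
\end{enumerate}
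\end{theorem}

Fix $k\ge3$ and let $n\to\infty$. By Theorem~\ref{thm:alg} with $\delta=n^{-1/2}$ and by part (b), the best factor attainable with probability $1-o(1)$ and a shortlist of size $o(n)$ lies between $\frac23$ and $\frac23+\frac1{k-1}$. So the constant in Theorem~\ref{thm:alg} is optimal for a guarantee of that kind. We do not determine the best ratio in expectation, which remains between $2/3$ and $3/4$, or the best value of $C$ in Corollary~\ref{cor:main}.

\subsection{Comparison to related work}

Table~\ref{tab:compare} compares our bounds with earlier ones. The dependence on $\epsilon$ in~\cite{ASS} was made polynomial by Shadravan~\cite{Shadravan} and by Liu, Rubinstein, Vondr\'ak and Zhao~\cite{LRVZ}, with the same limiting ratio. The $\Omega(n)$ memory bound of~\cite{LRVZ} does not apply to shortlists, because a secretary algorithm may remember the items it rejects. Theorem~\ref{thm:alg} shows that the two models in fact have different optimal ratios.

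\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Shortlist size & Previously known & This paper\\
\hline
$k$ (no shortlist) & $1-1/e$ \ \cite{Abdi} & \\
from $k$ to $2^{-C}n^{1-C/k}$ & $[1-1/e,\ 7/8]$ \ \cite{Abdi,ASS} & $1-1/e+O(C^{-1/2})$\\
from $24\,n^{1-1/(k+1)}$ to $o(n)$ & $[1-1/e,\ 7/8]$ \ \cite{ASS} & $[2/3,\ 3/4]$\\
$o(n)$, with probability $1-o(1)$ & at most $7/8$ \ \cite{ASS} & $2/3$\\
\hline
\end{tabular}
\caption{Optimal ratios with unlimited computation, as $n\to\infty$ and then $k\to\infty$.}
\label{tab:compare}
\end{table}

The constant $2/3$ comes from the work of Feldman, Norouzi-Fard, Svensson and Zenklusen~\cite{FNSZ}. They showed that it is the optimal ratio when one player sends a short summary of her items to a second player. Our Lemma~\ref{lem:twothirds} is a form of their argument, and the instance for Theorem~\ref{thm:sublinear}(b) is modeled on their lower bound. Their first player sees all her items before choosing the summary. What we add is a way to get the same guarantee from irrevocable decisions. It rests on a counting argument in the style of Clarkson and Shor~\cite{CS}. Related sampling arguments are used in distributed submodular maximization~\cite{BENW}.

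The closest predecessor of Theorem~\ref{thm:hard} is the bound of~\cite{Abdi} for algorithms without a shortlist, whose construction is adapted from work of Udwani and Wajc. It thins disjoint groups of items at random, so that some group survives whole but an online algorithm cannot tell which. We use thinning in the same way. However, the input can meet at most $n$ disjoint groups, and our argument against a nearly linear shortlist needs $n^{\Omega(1/\epsilon)}$ groups. The groups must therefore overlap, and the main work is to make them all valuable in a single submodular function. For one group, our function is a smooth version of that of Nemhauser and Wolsey~\cite{NW}. Balcan and Harvey~\cite{BH} also place many nearly disjoint sets in one submodular function, but their special sets have unusually low value, whereas ours need unusually high value.

Theorem~\ref{thm:sublinear}(a) uses a sum of hidden-pair functions of the kind found in~\cite{NW}. Sums of small instances were used by Gupta et al.~\cite{GRST} for the problem without a shortlist.

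\subsection{Organization}

Section~\ref{sec:alg} presents the algorithm and bounds the length of its shortlist. Section~\ref{sec:ratio} completes the proof of Theorem~\ref{thm:alg}. Sections~\ref{sec:hard} and~\ref{sec:sublinear} prove Theorems~\ref{thm:hard} and~\ref{thm:sublinear}, and each can be read on its own.

\section{Algorithm description}\label{sec:alg}

The algorithm shortlists an initial sample and records the best sets in it. From then on it rejects every item it can, subject to one rule: the rejected items, together with the sample, must never contain a set that beats a record. We first show that few sets are able to force an acceptance.

Fix a total order on the subsets of $\U$ for breaking ties, for example the lexicographic order given by the names of the items. If items have no names, give them independent random real labels and condition on these labels.

\begin{definition}
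For a set function $g$, an integer $j\ge1$ and $V\subseteq\U$, let $\best_{g,j}(V)$ be the subset of $V$ of size at most $j$ that maximizes $g$, with ties broken by the fixed order. A set $T\subseteq\U$ is a \emph{$(g,j)$-challenger} of $W\subseteq\U$ if $\best_{g,j}(W\cup T)=T$.
\end{definition}

Since the order for ties is fixed,
\begin{equation}\label{eq:consistent}
\best_{g,j}(V)\subseteq V'\subseteq V\quad\Longrightarrow\quad \best_{g,j}(V')=\best_{g,j}(V).
\end{equation}
A \emph{$p$-sample} is a random subset of $\U$ that contains each item independently with probability $p$.

\begin{lemma}\label{lem:challengers}
For fixed $g$ and $j$, a $p$-sample $W$ has at most $p^{-j}$ $(g,j)$-challengers in expectation.
\end{lemma}
\begin{proof}
Let $|T|\le j$. Conditioned on $T\subseteq W$, the set $W$ has the unconditional distribution of $W\cup T$. Hence
\[
\Pr[\best_{g,j}(W)=T]=p^{|T|}\Pr[\best_{g,j}(W\cup T)=T]\ \ge\ p^{j}\Pr[T\text{ is a challenger of }W].
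\]
The left side sums to $1$ over all $T$.
\end{proof}

We need two independent $p$-samples that both arrive before all other items. To obtain them, the algorithm draws a list of $n$ pairs of bits, each bit being $1$ independently with probability $p$. It moves the pairs other than $(0,0)$ to the front, and assigns the $t$-th pair of the reordered list to the $t$-th arriving item. Let $W_1$ and $W_2$ consist of the items whose first and second bit, respectively, is $1$.

\begin{lemma}\label{lem:samples}
The sets $W_1,W_2$ are independent $p$-samples, and $W_1\cup W_2$ is a prefix of the input.
\end{lemma}
\begin{proof}
The second claim holds by construction. Given the original list, the map from its positions to the items is a fixed permutation composed with the arrival order. This map is therefore a uniformly random bijection, independent of the list. Applying it to i.i.d.\ pairs gives i.i.d.\ pairs.
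\end{proof}

Set
\[
p=(\delta n)^{-1/(k+1)},\qquad \mu=pn=(n^k/\delta)^{1/(k+1)},\qquad\text{so that}\qquad p^{-k}=\delta\mu .
\]
If $p>1/2$, then $n<2\mu$ and Theorem~\ref{thm:alg} follows by shortlisting every item. From now on we assume $p\le1/2$. Algorithm~\ref{alg:main} is stated without a limit on $|A|$. We impose the limit at the end of Section~\ref{sec:ratio}.

\begin{algorithm}[ht]
\caption{Shortlisting by challengers}\label{alg:main}
\begin{algorithmic}[1]
\State Shortlist the prefix $W_1\cup W_2$. Set $A\leftarrow W_1\cup W_2$ and $D\leftarrow\emptyset$.
\For{$j=1,\dots,k$}
\State $X_j\leftarrow\best_{f,j}(W_1)$, and define $g_j(S)=f(X_j\cup S)$.
\State $Y_j\leftarrow\best_{g_j,j}(W_2)$.
\EndFor
\For{each remaining item $a$, as it arrives}
\If{for some $j\le k$, $a\in\best_{f,j}(W_1\cup D\cup\{a\})$ or $a\in\best_{g_j,j}(W_2\cup D\cup\{a\})$}
\State shortlist $a$: $A\leftarrow A\cup\{a\}$
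\Else
\State reject $a$: $D\leftarrow D\cup\{a\}$
\EndIf
\EndFor
\State \Return $A$ and $A^*=\best_{f,k}(A)$.
\end{algorithmic}
\end{algorithm}

The algorithm evaluates $f$ only on sets of at most $2k$ items that have arrived, and it runs in time $n^{O(k)}$. We call the $2k$ triples $(f,j,W_1)$ and $(g_j,j,W_2)$ its \emph{tests}.

\begin{prop}\label{prop:size}
With probability at least $1-\delta$, Algorithm~\ref{alg:main} shortlists at most $12\mu$ items.
\end{prop}
\begin{proof}
The size of $W_1\cup W_2$ is binomial, with mean and variance at most $2\mu$. By Chebyshev's inequality it exceeds $4\mu$ with probability at most $1/(2\mu)$. This is at most $\delta/4$, because $\delta\mu=p^{-k}\ge2$.

Suppose a later item $a$ is shortlisted because of the test $(g,j,W)$, and let $T=\best_{g,j}(W\cup D\cup\{a\})$ at that moment. By~\eqref{eq:consistent}, $T$ is a $(g,j)$-challenger of $W$. Also, $a$ is the last item of $T$ to arrive. So different items shortlisted by one test give different challengers.

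Lemma~\ref{lem:challengers} applies directly to the tests $(f,j,W_1)$. It applies to $(g_j,j,W_2)$ after conditioning on $W_1$, which fixes $g_j$ and leaves $W_2$ a $p$-sample. The expected number of items shortlisted after the prefix is therefore at most
\[
2\sum_{j=1}^kp^{-j}\le4p^{-k}=4\delta\mu .
\]
By Markov's inequality, this number exceeds $8\mu$ with probability at most $\delta/2$.
\end{proof}

\section{Bounding the competitive ratio (Proof of Theorem~\ref{thm:alg})}\label{sec:ratio}

\paragraph{Proof overview.}
Suppose the algorithm rejects $\ell$ items of $S^*$. We try $X_\ell$ and $Y_\ell$ as replacements for them. The first is at least as good as the rejected part on its own. The second is at least as good as the rejected part when added to the first. These two facts give $2/3$ in every run, so randomness is needed only to keep the shortlist short.

\begin{lemma}\label{lem:dominate}
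Let $L$ be any set of $\ell$ items rejected by Algorithm~\ref{alg:main}, where $1\le\ell\le k$. Then
\[
f(X_\ell)\ge f(L)\qquad\text{and}\qquad f(X_\ell\cup Y_\ell)\ge f(X_\ell\cup L).
\]
\end{lemma}
\begin{proof}
Fix a test $(g,j,W)$. An item $a$ joins $D$ only if $a\notin\best_{g,j}(W\cup D\cup\{a\})$. By~\eqref{eq:consistent}, it then leaves $\best_{g,j}(W\cup D)$ unchanged. So at the end, $\best_{f,\ell}(W_1\cup D)=X_\ell$ and $\best_{g_\ell,\ell}(W_2\cup D)=Y_\ell$. The set $L\subseteq D$ is a candidate in both maximizations.
\end{proof}

\begin{lemma}[following~\cite{FNSZ}]\label{lem:twothirds}
If $f(X)\ge f(L)$ and $f(X\cup Y)\ge f(X\cup L)$, then for every set $R$,
\[
\max\{f(R\cup X),\,f(R\cup Y)\}\ge\tfrac23f(R\cup L).
\]
\end{lemma}
\begin{proof}
Let $v$ be the maximum on the left. Submodularity, monotonicity and nonnegativity give
\begin{align*}
f(R\cup L)&\le f(R\cup X)+f(X\cup L)-f(X)\le v+f(X\cup Y)-f(X),\\
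f(X\cup Y)&\le f(R\cup X)+f(R\cup Y)-f(R)\le 2v-f(R),\\
f(R\cup L)&\le f(R)+f(L)\le f(R)+f(X).
\end{align*}
The sum of these three inequalities is $2f(R\cup L)\le3v$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:alg}.}
Let $R=S^*\cap A$, $L=S^*\setminus A$ and $\ell=|L|$. If $\ell=0$, then $f(A^*)=\OPT$. Otherwise $R\cup X_\ell$ and $R\cup Y_\ell$ are subsets of $A$ of size at most $k$, and Lemmas~\ref{lem:dominate} and~\ref{lem:twothirds} give $f(A^*)\ge\frac23\OPT$.

To enforce the size limit, stop shortlisting once $A$ has $\lfloor12\mu\rfloor$ items. By Proposition~\ref{prop:size}, this changes the output with probability at most $\delta$. \qed

\section{Impossibility result below the threshold (Proof of Theorem~\ref{thm:hard})}\label{sec:hard}

Throughout this section, $\theta=\epsilon/2\le1/4$.

\paragraph{Proof overview.}
We choose many nearly disjoint groups of $k$ items, and thin each group so heavily that only a few survive whole. A whole group is worth $1-\theta$. A set with few surviving items of every group is worth at most about $1-1/e$ (Lemma~\ref{lem:plant}). The groups are spread out so that any shortlist contains a substantial part of fewer than $n$ of them (Lemma~\ref{lem:family}). When the algorithm has collected a substantial part of a group, the rest of that group is still to be thinned. With high probability, little of it survives in any of these groups.

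\subsection{Planting nearly disjoint sets in a submodular function}

\begin{lemma}\label{lem:plant}
There is $\gamma=\gamma(\theta)>0$ with the following property. Let $k\ge2$, and let $Q_1,\dots,Q_N\subseteq\U$ satisfy $|Q_i|\le k$ and $|Q_i\cap Q_j|\le\gamma k$ for $i\ne j$. One can associate with these sets a monotone submodular function $f:2^{\U}\to[0,1-\theta]$ such that:
\begin{enumerate}
\item[(i)] $f(S)$ depends on $Q_1,\dots,Q_N$ only through $S\cap Q_1,\dots,S\cap Q_N$;
\item[(ii)] if $|Q_i|=k$, then $f(Q_i)=1-\theta$;
\item[(iii)] if $|S|\le k$ and $|S\cap Q_i|\le\theta k$ for all $i$, then $f(S)\le1-e^{-1-\theta}$.
\end{enumerate}
\end{lemma}

Note that $\gamma$ does not depend on the number $N$ of sets.

\begin{proof}
\emph{Construction.} Define $\psi:[0,1]\to\mathbb{R}$ by
\[
\psi(x)=\begin{cases}0,&x\le\theta,\\ -\ln(1+\theta-x)-(x-\theta),&x>\theta.\end{cases}
\]
It is continuously differentiable, $\psi'\ge0$, and $\psi''=(1+\psi')^2$ for $x>\theta$. Fix a twice continuously differentiable $\chi:[0,1]\to[0,1]$ that is $0$ on $[0,\theta/2]$ and $1$ on $[\theta,1]$. Let $B\ge1$ bound $|\chi'|$ and $|\chi''|$. Put
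\[
M=1+\ln(1/\theta),\qquad m_0=\lceil4M/\theta\rceil,\qquad \gamma=\frac{\theta}{6m_0^2B^2}.
\]
Write $z(S)=\sum_{a\in S}z_a$, and let $\mathcal{Z}=\{z\in[0,1/k]^{\U}:z(\U)\le M\}$. For $z\in\mathcal{Z}$ let
\[
x_i=z(Q_i)\in[0,1],\qquad x_{ij}=z(Q_i\cap Q_j)\in[0,\gamma],\qquad w_{ij}=\chi(x_i)\chi(x_j),
\]
and define
\[
H(z)=\frac12\sum_{i<j}w_{ij}\,x_{ij}^2,\qquad
\Phi(z)=(1+\theta)z(\U)+\sum_i\psi(x_i)-H(z),\qquad F(z)=1-e^{-\Phi(z)}.
\]
The terms $\psi(x_i)$ reward a set for concentrating in one $Q_i$. On their own they would violate submodularity at two items that lie together in several of the $Q_i$. The term $H$ repairs this.

\medskip\noindent\emph{Derivatives of $H$.} Call $i$ \emph{active} at $z$ if $x_i>\theta/2$. Fewer than $m_0$ indices are active. Otherwise, inclusion--exclusion over $m_0$ of them would give
\[
z(\U)>m_0\theta/2-m_0^2\gamma/2\ge m_0\theta/4\ge M .
\]
Unless both $i$ and $j$ are active, $w_{ij}$ vanishes at $z$ together with its first and second derivatives. So at most $m_0^2/2$ pairs contribute to the derivatives of $H$.

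For any items $a,b$ we have $|\partial_aw_{ij}|\le2B$ and $|\partial_a\partial_bw_{ij}|\le4B^2$. Since $x_{ij}\le\gamma\le1$, the product rule gives
\begin{align*}
\bigl|\partial_a(\tfrac12w_{ij}x_{ij}^2)\bigr|&\le B\gamma^2+\gamma\le6B^2\gamma,\\
\bigl|\partial_a\partial_b(\tfrac12w_{ij}x_{ij}^2)-w_{ij}\one[a,b\in Q_i\cap Q_j]\bigr|&\le2B^2\gamma^2+4B\gamma\le6B^2\gamma .
\end{align*}
Summing over the contributing pairs and using $3m_0^2B^2\gamma=\theta/2$, we obtain
\begin{equation}\label{eq:H}
|\partial_aH|\le\frac\theta2,\qquad
\partial_a\partial_bH\ge\sum_{i<j}w_{ij}\one[a,b\in Q_i\cap Q_j]-\frac\theta2 .
\end{equation}

\medskip\noindent\emph{Derivatives of $F$.} By~\eqref{eq:H},
\begin{equation}\label{eq:grad}
\partial_a\Phi\ge1+\frac\theta2+\sum_{i:\,a\in Q_i}\psi'(x_i).
\end{equation}
So $F$ is increasing on $\mathcal{Z}$. Since $\Phi(0)=0$, we also get $\Phi(z)\ge z(\U)$.

Now fix items $a\ne b$, and a point $z$ at which $x_i\ne\theta$ for every $Q_i$ containing both. Let
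\[
I=\{i:a,b\in Q_i,\ x_i>\theta\},\qquad m=|I|,\qquad y=\sum_{i\in I}\psi'(x_i).
\]
For distinct $i,j\in I$ we have $w_{ij}=1$. Therefore, by~\eqref{eq:H},
\begin{align*}
\partial_b\partial_a\Phi&\le\sum_{i\in I}(1+\psi'(x_i))^2-\binom m2+\frac\theta2
\ \le\ m-\binom m2+2y+y^2+\frac\theta2\\
&\le(1+y)^2+\frac\theta2\ \le\ \Bigl(1+y+\frac\theta2\Bigr)^2\ \le\ \partial_a\Phi\cdot\partial_b\Phi .
\end{align*}
Here we used that $m-\binom m2\le1$ for every integer $m\ge0$, and in the last step~\eqref{eq:grad}. It follows that
\[
\partial_b\partial_aF=e^{-\Phi}\,(\partial_b\partial_a\Phi-\partial_a\Phi\cdot\partial_b\Phi)\le0 .
\]
A segment in direction $b$ contains only finitely many of the excluded points, and $\partial_aF$ is continuous. Hence $\partial_aF$ is nonincreasing in $z_b$ throughout $\mathcal{Z}$.

\medskip\noindent\emph{The set function.} Let $f(S)=\min\{1-\theta,\,F(\one_S/k)\}$ if $|S|\le Mk$, and $f(S)=1-\theta$ otherwise. It suffices to check monotonicity and submodularity on the four sets $S$, $S\cup\{a\}$, $S\cup\{b\}$, $S\cup\{a,b\}$, for distinct $a,b\notin S$. (For monotonicity, the same check applies to the first two sets alone.)

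If $|S|\ge k\ln(1/\theta)$, all four values equal $1-\theta$, because $\Phi(z)\ge z(\U)$. Otherwise all four sets have size at most $Mk$, because $k\ge2$. Then $F$ is monotone and submodular on them by the previous step, and taking the minimum with a constant preserves both properties.

Property (i) is clear from the formula. For (ii), at $z=\one_{Q_i}/k$ we have $x_i=1$, and $x_j\le\gamma\le\theta/2$ for $j\neq i$. Thus $H=0$ and $\Phi=1+\theta+\psi(1)=2\theta+\ln(1/\theta)$, so $F\ge1-\theta$. For (iii), all terms $\psi(x_i)$ vanish and $H\ge0$, so $\Phi\le1+\theta$.
\end{proof}

\subsection{A family of groups that no shortlist can follow}

Let $\gamma$ be as in Lemma~\ref{lem:plant}, and set
\[
r=\lfloor\theta k/2\rfloor,\qquad \Lambda=2^kn,\qquad q=\Lambda^{-2/r},\qquad N=\lceil kq^{-k}\rceil,\qquad \sigma=\Lambda^{-27/(\theta^2k)} .
\]
Since $27/\theta^2=C$, the shortlist size in Theorem~\ref{thm:hard} is exactly $\sigma n$. For $k\ge6/\theta$ we have $r\ge\theta k/3$, and hence
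\begin{equation}\label{eq:params}
N\le2k\Lambda^{6/\theta}\le\Lambda^{7/\theta},\qquad \sigma^r\le\Lambda^{-9/\theta}.
\end{equation}

\begin{lemma}\label{lem:family}
If $k$ and $n/k$ are large enough in terms of $\theta$, there are sets $P_1,\dots,P_N\subseteq\U$ of size $k$ such that:
\begin{enumerate}
\item[(a)] $|P_i\cap P_j|\le\gamma k$ for all $i\ne j$;
\item[(b)] for every $A\subseteq\U$ with $|A|\le\sigma n$, fewer than $n$ indices $i$ satisfy $|A\cap P_i|\ge r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose the $P_i$ independently and uniformly among the sets of size $k$. For a fixed set $A$ and $t>0$, a union bound over the subsets of $P_i$ of size $\lceil t\rceil$ gives
\begin{equation}\label{eq:tail}
\Pr[|A\cap P_i|\ge t]\le2^k(|A|/n)^t .
\end{equation}

Write $\nu=n/k$, so that $\Lambda\le4^k\nu$. By~\eqref{eq:params} and~\eqref{eq:tail}, property (a) fails with probability at most
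\[
N^2\,2^k\nu^{-\gamma k}\le\Lambda^{15/\theta}\nu^{-\gamma k}\le\bigl(4^{15/\theta}\,\nu^{15/(\theta k)-\gamma}\bigr)^k .
\]
This is at most $4^{-k}$ once $k\ge30/(\theta\gamma)$ and $\nu^{\gamma/2}\ge4^{1+15/\theta}$.

For (b), fix $A$ with $|A|\le\sigma n$. By independence, the probability that at least $n$ indices satisfy $|A\cap P_i|\ge r$ is at most
\[
(N2^k\sigma^r)^n\le\Lambda^{(1-2/\theta)n}\le8^{-n}.
\]
There are at most $2^n$ sets $A$, so (b) fails with probability at most $4^{-n}$. The two failure probabilities sum to less than $1$.
\end{proof}

\subsection{Bounding $\Ex[f(A^*)]$}

Fix a family as in Lemma~\ref{lem:family}. For each pair $(a,i)$ with $a\in P_i$, toss an independent coin that puts $a$ into $Q_i$ with probability $q$. For every outcome, the sets $Q_i\subseteq P_i$ satisfy the hypothesis of Lemma~\ref{lem:plant}. Our random instance is the resulting function $f$.

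\begin{lemma}\label{lem:online}
For any online algorithm with a shortlist of size $\sigma n$, with probability at least $1-2^{-k}$ we have $|A\cap Q_i|\le\theta k$ for all $i$.
\end{lemma}
\begin{proof}
Fix the arrival order and the random bits of the algorithm. By Lemma~\ref{lem:plant}(i), the coins of the first $t$ items determine $f$ on all subsets of those items. They therefore determine the first $t$ decisions.

Say that $i$ is \emph{flagged at time $t$} if the $t$-th decision raises $|A\cap P_i|$ to $r$. Call $i$ \emph{lucky} if it is flagged at some time $t$ and at least $r$ items of $Q_i$ arrive after time $t$. The coins of the later items are independent of the event that $i$ is flagged at time $t$. A union bound over sets of $r$ later items of $P_i$, followed by a sum over $t$, gives
\[
\Pr[i\text{ is lucky}]\le2^kq^r\,\Pr[i\text{ is ever flagged}].
\]
By Lemma~\ref{lem:family}(b), fewer than $n$ indices are flagged in any run. So the expected number of lucky indices is at most $n2^kq^r=1/\Lambda\le2^{-k}$. If $i$ is not lucky, then $|A\cap Q_i|\le2r\le\theta k$.
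\end{proof}

\paragraph{Proof of Theorem~\ref{thm:hard}.}
By Lemmas~\ref{lem:online} and~\ref{lem:plant}(iii), on the random instance
\[
\Ex[f(A^*)]\le1-e^{-1-\theta}+2^{-k}\le1-\frac{1-\theta}e+2^{-k}.
\]
The probability that $Q_i\ne P_i$ for all $i$ is $(1-q^k)^N\le e^{-k}$. Lemma~\ref{lem:plant}(ii) then gives $\Ex[\OPT]\ge(1-\theta)(1-e^{-k})$. A competitive ratio $\rho$ holds on each instance, and so also on average. Thus
\[
\rho\le\frac{1-(1-\theta)/e+2^{-k}}{(1-\theta)(1-e^{-k})}.
\]
As $k\to\infty$, the right side tends to $1-\frac1e+\frac\theta{1-\theta}\le1-\frac1e+\frac{2\epsilon}3$. Hence $\rho<1-\frac1e+\epsilon$ when $k_0$ is large enough. \qed

\section{Impossibility results for all sublinear shortlists (Proof of Theorem~\ref{thm:sublinear})}\label{sec:sublinear}

\subsection{The ratio in expectation}

Split $\U$ into $m=k/2$ blocks $V_1,\dots,V_m$ of $N=n/m$ items each. In each block, independently, choose a uniformly random pair $T_i$. For $S\subseteq V_i$ let
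\[
\phi_i(S)=\begin{cases}0,&S=\emptyset,\\ 1,&S=T_i,\\ \min\{1,(1+|S|)/4\},&\text{otherwise.}\end{cases}
\]
The marginal value of a new item is $\frac12$ at the empty set, $\frac14$ or $\frac12$ at a singleton, $0$ or $\frac14$ at a pair, and $0$ at larger sets. So $\phi_i$ is monotone and submodular. The same holds if the exceptional value at $T_i$ is dropped. Let $f(S)=\frac1m\sum_i\phi_i(S\cap V_i)$. The union of the pairs $T_i$ shows that $\OPT=1$.

\begin{lemma}\label{lem:pair}
For each $i$, $\Pr[T_i\subseteq A]\le\frac2N\,\Ex|A\cap V_i|$.
\end{lemma}
\begin{proof}
Fix the arrival order, the random bits of the algorithm, and the pairs of the other blocks. List $V_i$ in order of arrival as $v_1,\dots,v_N$. Run the algorithm with the exceptional value at $T_i$ dropped, and let $b_s$ be the number of items among $v_1,\dots,v_s$ that it shortlists.

If $T_i=\{v_u,v_{s+1}\}$ with $u\le s$, the true run agrees with this run until $v_{s+1}$ arrives. So $|A\cap V_i|\ge b_s$, and $T_i\subseteq A$ is possible for only $b_s$ of the $s$ choices of $u$. Consequently
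\[
\Pr[T_i\subseteq A]\le\binom N2^{-1}\sum_{s=1}^{N-1}b_s,\qquad
\Ex|A\cap V_i|\ge\binom N2^{-1}\sum_{s=1}^{N-1}s\,b_s .
\]
Since $b_s$ is nondecreasing, Chebyshev's sum inequality gives $\sum_ss\,b_s\ge\frac N2\sum_sb_s$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:sublinear}(a).}
For every $S\subseteq V_i$ we have $\phi_i(S)\le(1+|S|+\one[S=T_i])/4$. Summing over the blocks and applying Lemma~\ref{lem:pair},
\[
\Ex[f(A^*)]\le\frac{m+k+2\eta/N}{4m}=\frac34+\frac\eta{2n}.
\]
This is an average over the choice of the pairs, so the bound holds for some fixed choice. \qed

\subsection{The ratio with high probability}

Let $\ell=k-1$. The items are a \emph{key} $c$ and $N=(n-1)/\ell$ disjoint groups $G_1,\dots,G_N$ of size $\ell$. Choose $j^*\in\{1,\dots,N\}$ uniformly at random.

In $\mathbb{R}^3$, assign to $c$ the line spanned by $e_1$, to $j^*$ the plane spanned by $e_2,e_3$, and to each $j\ne j^*$ the plane spanned by $e_1,e_2+je_3$. For $T\subseteq\{c,1,\dots,N\}$, let $\phi(T)$ be one third of the dimension of the sum of the assigned subspaces. This function is monotone and submodular. The planes are distinct, so for $c\notin T$,
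\begin{equation}\label{eq:key}
\phi(T)=\min\Bigl\{1,\frac{2|T|}3\Bigr\},\qquad
\phi(T\cup\{c\})\le\frac{1+|T|+\one[j^*\in T]}3 .
\end{equation}

For $S\subseteq\U$, let the random set $T_S$ contain $c$ exactly when $c\in S$, and contain each $j$ independently with probability $|S\cap G_j|/\ell$. Define $f(S)=\Ex[\phi(T_S)]$. The multilinear extension of a monotone submodular function has nonnegative first derivatives and nonpositive second derivatives~\cite{CCPV}. Adding an item to $S$ raises one coordinate of this extension by a fixed amount. Hence $f$ is monotone and submodular. Also, $\OPT=f(G_{j^*}\cup\{c\})=1$.

\paragraph{Proof of Theorem~\ref{thm:sublinear}(b).}
By~\eqref{eq:key}, the values of $f$ on sets without the key do not depend on $j^*$. So the part of the shortlist chosen before the key arrives is independent of $j^*$. It meets $G_{j^*}$ with probability at most $\eta/N\le k\eta/n$.

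The number of items of $G_{j^*}$ that arrive after the key is uniform on $\{0,\dots,k-1\}$. It is at most $\epsilon k$ with probability $(\lfloor\epsilon k\rfloor+1)/k\ge\epsilon$. Thus $|A\cap G_{j^*}|\le\epsilon k$ with probability at least $\epsilon-k\eta/n$. On this event,~\eqref{eq:key} gives
\[
f(A^*)\le\frac{2k}{3\ell}=\frac23+\frac2{3\ell}\quad\text{if }c\notin A^*,\qquad\qquad
f(A^*)\le\frac23+\frac{\epsilon k}{3\ell}\quad\text{if }c\in A^* .
\]
Both bounds are at most $\frac23+\epsilon$, because $\ell\ge1/\epsilon$ and $k\le2\ell$. By averaging, the probability bound holds for some fixed $j^*$. \qed

\end{document}
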